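# When is Classification by Minimum Cuts Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-cut classifier labels a dataset by balancing the empirical error against the total variation of the labels over a neighbourhood structure. We determine whether such classifiers can learn smooth decision boundaries at the optimal rate under bounded label noise. Let the boundary have Hölder smoothness $\gamma\in(1,2]$ in dimension $d\ge2$. A single minimum cut in a hypergraph of balls attains the minimax rate $n^{-\gamma/(\gamma+d-1)}$, with no logarithmic loss. On graphs whose weights are a nonincreasing function of distance, the best possible rate is $n^{-\gamma/(2\gamma+d-2)}$ up to logarithms, which is polynomially slower. The upper bounds come from network flows that saturate the decision boundary and absorb the label noise.

## 1 Introduction

We study data points that are linked according to their distance in feature space and carry noisy binary labels. A minimum-cut classifier [1] seeks a labelling that agrees with most observed labels and separates few linked points. It is a form of the network Lasso [2] with absolute loss. The links may be edges of a graph or larger groups of points, called hyperedges [3]. Either way the method is a convex program and needs no hypothesis class.

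The statistical benchmark is classical. Under bounded noise, the minimax rate for decision boundaries of smoothness $\gamma$ is $n^{-\gamma/(\gamma+d-1)}$ [4, 5]. For $\gamma>1$, estimators that reach it, exactly or up to logarithms, solve nonconvex problems over classes of sets or neural networks [5, 6], or enumerate dictionaries of local boundary pieces [7]. Scott and Nowak [8] showed that dyadic trees are nearly optimal for $\gamma\le1$, and left open how a practical rule could adapt to $\gamma>1$.

For minimum cuts on geometric graphs, García Trillos and Murray [9] proved consistency without a rate. Total variation regression on such graphs attains $n^{-1/d}$ up to logarithms for piecewise Lipschitz functions [10], which is the benchmark for $\gamma=1$. On grids, faster rates are known for axis-parallel boundaries [11, 12]. These results leave open whether a minimum cut can reach the benchmark for curved boundaries with $\gamma>1$.

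In this paper we answer that question for all $d\ge2$ and $1<\gamma\le2$. A hypergraph of balls reaches the benchmark (Theorem 6), and a hold-out version needs no tuning parameter (Corollary 8). This answers the question of [8] for this range of smoothness under bounded noise. No graph with nonincreasing radial weights reaches the benchmark, and we find the exact exponent for this family, which is the one studied in [9] (Theorem 9). We do not treat $\gamma>2$ or regression functions that vanish continuously at the boundary.

Our method comes from Tran, Basirian and Jung [13], who build on [14]. They derive accuracy from a compatibility condition and verify it with flows that saturate the cluster boundaries and have bounded demands. We make the demands reproduce the label noise, allow a small defect, and construct the flows from the geometry of the boundary. Flows along the normal direction are discrete calibrations, as in [15, 16], and our thin cells resemble the cap coverings of [17]. Ball hypergraphs appear in [18], and related continuum penalties arise in adversarial training [19, 20].

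## 2 Problem Formulation

The feature space is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with distance $|x-x'|$. Local computations are done in $\mathbb R^d$ by periodic extension. The nodes $i=1,\dots,n$ carry independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb T\times\{-1,0,1\}$, where $y=0$ marks a missing label. We write $m(x)=\mathbb E[y\mid x]$ and denote the label noise by $\xi_i=y_i-m(x_i)$.

Fix $1<\gamma\le2$, $0<\beta\le1/2$ and $L\ge100$. The class $\mathcal P(\gamma,\beta,L)$ consists of the distributions with the following properties.

- **(A1)** The features have an $L$-Lipschitz density $\rho$ with $1/L\le\rho\le L$.
- **(A2)** The Bayes classifier is $u^*=\operatorname{sign}F$, where $|\nabla F|\le L$, $|\nabla F(x)-\nabla F(x')|\le L|x-x'|^{\gamma-1}$, and $|\nabla F|\ge1/L$ wherever $|F|\le1/L$.
- **(A3)** The noise is bounded: $m(x)u^*(x)\ge\beta$ almost everywhere.

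The orientation and topology of the boundary are unknown. We also write $u^*$ for the vector $(u^*(x_i))_i$, and measure a labelling $\hat u\in\{\pm1\}^n$ by
$$\operatorname{Err}(\hat u)=\frac1n\,\#\{i:\hat u_i\ne u^*_i\}.$$

Given node sets $e$ with weights $W_e\ge0$, the total variation of a signal $u\in\mathbb R^n$ is
$$\operatorname{TV}(u)=\sum_eW_e\operatorname{osc}_e(u),\qquad \operatorname{osc}_e(u)=\max_{i\in e}u_i-\min_{i\in e}u_i .$$
We compare two choices.

- A *radial graph* has edges $\{i,j\}$ of weight $\eta(|x_i-x_j|)$, for a nonincreasing function $\eta\ge0$ that may depend on $n$. The bandwidth and the regularization parameter are absorbed in $\eta$.
- The *ball hypergraph* of radius $r$ has the $n$ hyperedges $e_j=\{i:|x_i-x_j|\le r\}$, each of weight $4$.

In both cases the classifier is any solution of
$$\hat u\in\arg\min_{u\in\{\pm1\}^n}\ \sum_{i:\,y_i\ne0}|u_i-y_i|+\operatorname{TV}(u).\tag{1}$$
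On $[-1,1]^n$ the objective equals $\operatorname{TV}(u)-\langle y,u\rangle$ plus a constant. It is convex, and its value at $u$ is the average over $t\in(-1,1)$ of its values at $\operatorname{sign}(u-t)$. Hence the convex relaxation of (1) is exact. For the ball hypergraph, (1) is a minimum cut problem with $O(n)$ nodes and $O(n^2)$ arcs in any dimension [21].

Positive constants $c,C$ depend only on $d,\gamma,\beta,L$ and the tolerance $b$ introduced below. We assume that $n$ exceeds such a constant. Some proofs use a small parameter $\theta$ or $\kappa$. The constants in $O(\cdot)$ do not depend on it, while $c,C$ may once it is fixed. The volume of the unit ball of $\mathbb R^k$ is $\omega_k$, and $P(Q)$ is the probability that $x\in Q$.

## 3 When is a Minimum Cut Optimal?

We begin with a variant of the compatibility condition of [13, 14]. It requires that any gain from fitting the noise be paid for in total variation, up to a small allowance.

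**Definition 1.** The data are *compatible with tolerance $b$ and slack $S$* if, for all $u\in[-1,1]^n$,
$$\operatorname{TV}(u)-\operatorname{TV}(u^*)\ge\langle\xi,u-u^*\rangle-b\|u-u^*\|_1-S.\tag{2}$$

**Theorem 2.** *Under (A3), if the data are compatible with tolerance $\beta/2$ and slack $S$, then every solution of (1) satisfies $\operatorname{Err}(\hat u)\le S/(\beta n)$.*

*Proof.* Optimality of $\hat u$ and (A3) give
$$\operatorname{TV}(\hat u)-\operatorname{TV}(u^*)\le\langle y,\hat u-u^*\rangle\le\langle\xi,\hat u-u^*\rangle-\beta\|\hat u-u^*\|_1 .$$
Together with (2), this yields $(\beta/2)\|\hat u-u^*\|_1\le S$. Finally, $\|\hat u-u^*\|_1=2n\operatorname{Err}(\hat u)$. ∎

Condition (2) involves every signal $u$, but a single flow certifies it.

**Definition 3.** A *flow* assigns to each $e$ a vector $f_e\in\mathbb R^n$ that is supported on $e$, sums to zero, and has $\|f_e\|_1\le2W_e$. Its *demands* are $q=\sum_ef_e$ and its *deficit* is
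$$\Delta=\sum_e\big(W_e\operatorname{osc}_e(u^*)-\langle f_e,u^*\rangle\big).$$

On a graph this is an ordinary flow with capacities $W_e$. Subtracting the midrange of $u$ on $e$ shows that $|\langle f_e,u\rangle|\le W_e\operatorname{osc}_e(u)$. So each term of $\Delta$ lies in $[0,4W_e]$, and it vanishes when $u^*$ is constant on $e$.

**Lemma 4.** *For any flow and any $b>0$, the data are compatible with tolerance $b$ and slack*
$$S=\Delta+2\sum_i(|q_i-\xi_i|-b)_+ .$$

*Proof.* We have $\operatorname{TV}(u)\ge\langle q,u\rangle$ and $\operatorname{TV}(u^*)=\langle q,u^*\rangle+\Delta$. Since $|u_i-u_i^*|\le2$,
$$\langle q-\xi,u-u^*\rangle\ge-b\|u-u^*\|_1-2\sum_i(|q_i-\xi_i|-b)_+ .$$
These three relations give (2). ∎

Our flows follow the normals of a smoothed decision boundary.

**Lemma 5.** *Assume (A2). There are constants $c_0\le1/16$ and $C_0$ such that the following holds for all sufficiently small $\ell$, with*
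$$h=\ell^\gamma,\qquad R=c_0\ell^{2-\gamma}.$$
*There is a smooth compact hypersurface $\Sigma\subset\mathbb T$, with unit normal $\nu$ and signed distance $\phi$, such that:*

*(a) The map $(p,t)\mapsto p+t\nu(p)$ is a diffeomorphism from $\Sigma\times(-4R,4R)$ onto $\{|\phi|<4R\}$. At this point $\phi=t$ and $\nabla\phi=\nu(p)$. The principal curvatures have modulus at most $1/(4R)$, and $\|\nabla^2\phi\|\le1/R$ on $\{|\phi|\le2R\}$.*

*(b) For every interval $I\subset[-3R,3R]$, the set $\{\phi\in I\}$ has volume at most $C|I|$.*

*(c) $u^*=\operatorname{sign}\phi$ wherever $|\phi|>C_0h$.*

*If $\Sigma$ is empty, we set $\phi\equiv\pm\infty$ according to the sign of $u^*$.*

*Proof.* Convolve $F$ with a smooth even probability density supported in the unit ball and rescaled to radius $\ell$. The result $F_\ell$ satisfies
$$|F_\ell-F|\le Lh,\qquad|\nabla F_\ell-\nabla F|\le L\ell^{\gamma-1},\qquad\|\nabla^2F_\ell\|\le C\ell^{\gamma-2}.$$
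Its gradient inherits the upper bound and the Hölder bound in (A2). For small $\ell$, we have $|\nabla F_\ell|\ge1/(2L)$ on $\{|F_\ell|\le1/(2L)\}$. Let $\Sigma=\{F_\ell=0\}$ and give $\phi$ the sign of $F_\ell$.

For $p,p'$ in the periodic lift of $\Sigma$, Taylor's formula gives $|\nu(p)\cdot(p'-p)|\le C\ell^{\gamma-2}|p'-p|^2$. By Federer's criterion [22, Theorem 4.18], a closed hypersurface with $|\nu(p)\cdot(p'-p)|\le|p'-p|^2/(2t)$ for all $p,p'$ has reach at least $t$. So the reach is at least $4R$ for small $c_0$. This gives the normal coordinates and the bound on the curvatures $k_l$. The nonzero eigenvalues of $\nabla^2\phi$ have the form $k_l/(1+tk_l)$, which completes (a).

By the Hölder bound, each point with $|F_\ell|\le1/(2L)$ is the centre of a cube of side $c$ on which one partial derivative of $F_\ell$ has modulus at least $c$. Hence $\Sigma$ is covered by boundedly many $C$-Lipschitz graphs and has area at most $C$. The Jacobian of the normal coordinates is $\prod_l(1+tk_l)$, and (b) follows. The same cubes show that every point with $|F_\ell|\le Lh$ lies within $C_0h$ of $\Sigma$, which gives (c). ∎

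Both flow constructions use a cutoff $g:\mathbb T\to[0,1]$, defined by
$$g(x)=\min\{1,(2-4|\phi(x)|/R)_+\}.$$
It is $(4/R)$-Lipschitz, equals $1$ for $|\phi|\le R/4$, and vanishes for $|\phi|\ge R/2$.

We now state the first main result. In its proof, each ball near the boundary carries flow from a thin cell at one pole to a thin cell at the opposite pole. Each cell adds only a bounded amount to the expected slack.

**Theorem 6.** *For each $b\in(0,1]$ there is a constant $c_1>0$ with the following property. Let the distribution belong to $\mathcal P(\gamma,\beta,L)$, and let*
$$c_1/2\le r\,n^{(2-\gamma)/(\gamma+d-1)}\le c_1 .$$
*Then, on the ball hypergraph of radius $r$, the data are compatible with tolerance $b$ and a slack satisfying $\mathbb ES\le Cn^{(d-1)/(\gamma+d-1)}$. In particular, for $b=\beta/2$ every solution of (1) satisfies*
$$\mathbb E\operatorname{Err}(\hat u)\le C\,n^{-\gamma/(\gamma+d-1)}.$$

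*Proof.* Apply Lemma 5 with $\ell=n^{-1/(\gamma+d-1)}$. Then
$$nh=\ell^{1-d},\qquad Rh=c_0\ell^2,\qquad h/R\to0 .$$
Put $\theta=r/R$, which is small when $c_1$ is small, and $\delta=\theta/16$. We must show that $\mathbb ES\le Cnh$.

*Step 1: cells.* For $k\ge0$ let $s_k=R(1+\delta)^{-k}$ and $w_k=\delta\sqrt{Rs_k}$. Cut $\Sigma$ into pieces using a grid of cubes with diameter in $[w_k/2,w_k]$. The cubes that meet $\Sigma$ lie in $\{|\phi|\le w_k\}$, so Lemma 5(b) bounds the number of pieces by $Cw_k^{1-d}$. Each piece $\Gamma$ gives two *plates of level $k$*,
$$\{p+s\nu(p):p\in\Gamma,\ s_{k+1}<\pm s\le s_k\}.$$
Cut the remaining set $\{|\phi|>R\}$ using a grid of cubes with diameter in $[r/2,r]$. These parts and the plates are the *cells*. They partition $\mathbb T$ up to a null set.

Let $x=p+s\nu(p)$ and $x'=p'+s'\nu(p')$ lie in one plate of level $k$, and put $x''=p'+s\nu(p')$. Since $|\nu(p)-\nu(p')|\le w_k/R$,
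$$|x'-x''|\le\delta|s|,\qquad|x-x''|^2\le4w_k^2\le8\delta^2R|s|.\tag{3}$$
In particular every cell has diameter at most $r$.

*Step 2: the two poles of a ball.* Define
$$\psi_+(t)=t+r-\tfrac\theta2|t+r|,\qquad\psi_-(t)=t-r+\tfrac\theta2|t-r|.$$
For $z=p+t\nu(p)$ with $|t|\le R/2$, let $Q_\pm(z)$ be the plate containing $p+\psi_\pm(t)\nu(p)$. It exists for almost every such $z$.

We claim that $Q_\pm(z)$ lies in the ball of radius $r$ around $z$. Let $s=\psi_\pm(t)$ and $x=p+s\nu(p)$. Since $|s|/2\le|t\pm r|\le R$,
$$r/2\le|x-z|\le r-\theta|s|/4 .$$
Take any $x'$ in the same plate, with $x''$ as above. As $\phi(x'')=\phi(x)$, Taylor's formula gives $|\nu(p)\cdot(x''-x)|\le|x''-x|^2/(2R)$. The vector $x-z$ is parallel to $\nu(p)$, so
$$|x''-z|^2\le|x-z|^2+2|x''-x|^2 .$$
Using (3) and $|x-z|\ge r/2$, we obtain
$$|x'-z|\le|x-z|+\frac{16\delta^2R|s|}{r}+\delta|s|\le r-\frac{\theta|s|}4+\frac{\theta|s|}{16}+\frac{\theta|s|}{16}\le r .$$
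This proves the claim.

Next we check that the assignment of plates nearly preserves mass. For a plate $Q$, the centres $z$ with $Q_\pm(z)=Q$ are the points with $|\phi|\le R/2$ in
$$Z_\pm(Q)=\{p+\psi_\pm^{-1}(s)\nu(p):p+s\nu(p)\in Q\}.$$
The slopes of $\psi_\pm$ are $1\pm\theta/2$, and $|\psi_\pm^{-1}(s)-s|\le2\theta R$ for $|s|\le R$. Such a displacement changes $\rho$ and the Jacobian $\prod_l(1+tk_l)$ by factors $1+O(\theta)$, and changes $g$ by $O(\theta)$. Therefore $P(Z_\pm(Q))\le2P(Q)$ and
$$\mathbb E\big[g(x)1\{Q_\pm(x)=Q\}\big]=\mathbb E\big[g(x)1\{x\in Q\}\big]+O(\theta)P(Q).\tag{4}$$
Terms with $g(x)=0$ are read as zero. For cells that are not plates, both expectations in (4) vanish.

*Step 3: the flow.* Suppose a cell $Q$ contains $N_Q\ge1$ nodes, with average noise $\bar\xi_Q$. Define vectors supported on these nodes by
$$\pi_Q(i)=1/N_Q,\qquad\zeta_Q(i)=(\xi_i-\bar\xi_Q)/N_Q .$$
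For an empty cell both vectors are zero. Let $Q_0(z)$ be the cell containing $z$, write $g_j=g(x_j)$, and set
$$\tilde f_j=g_j\big(4\pi_{Q_+(x_j)}+\zeta_{Q_+(x_j)}-4\pi_{Q_-(x_j)}\big)+(1-g_j)\,\zeta_{Q_0(x_j)} .$$
By Steps 1 and 2, $\tilde f_j$ is supported on $e_j$. The vector $\zeta_Q$ sums to zero and satisfies $|\zeta_Q|\le4\pi_Q$ entrywise. Hence $4\pi_Q+\zeta_Q$ is nonnegative with mass at most $4$, and $\|\tilde f_j\|_1\le8$.

Call $j$ *defective* if $g_j>0$ and one of the plates $Q_\pm(x_j)$ contains no node. For all other $j$, the entries of $\tilde f_j$ sum to zero. We obtain a flow by taking $f_{e_j}=0$ for defective $j$ and $f_{e_j}=\tilde f_j$ otherwise. With $\mu_Q=nP(Q)$, the number $J$ of defective indices satisfies
$$\mathbb EJ\le\sum_Q4nP(Q)(1-P(Q))^{n-1}\le4\sum_Q\mu_Qe^{-\mu_Q/2}.\tag{5}$$

*Step 4: the deficit.* If $|\phi(x_j)|>r+C_0h$, then $u^*$ is constant on $e_j$, so $e_j$ adds nothing to $\Delta$.

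Suppose instead that $|\phi(x_j)|<r-4C_0h$ and $j$ is not defective. Then $g_j=1$, and $Q_\pm(x_j)$ lies in $\{\pm\phi>C_0h\}$, where $u^*=\pm1$. Thus $\langle f_{e_j},u^*\rangle=8$, and again $e_j$ adds nothing.

For the remaining nondefective $j$, the value $\phi(x_j)$ lies in one of two intervals of length $5C_0h$. By Lemma 5(b),
$$\mathbb E\Delta\le Cnh+16\,\mathbb EJ.\tag{6}$$

*Step 5: the demands.* Let $\tilde q=\sum_j\tilde f_j$, so that $\|q-\tilde q\|_1\le8J$. Fix a cell $Q$ and put
$$A_\pm=\sum_jg_j1\{Q_\pm(x_j)=Q\},\qquad A=\sum_{j:\,x_j\in Q}g_j,\qquad\Xi=\sum_{j:\,x_j\in Q}\xi_j .$$
For every node $i$ in $Q$,
$$N_Q(\tilde q_i-\xi_i)=4(A_+-A_-)+(A_+-A)(\xi_i-\bar\xi_Q)-\Xi .$$
Consequently,
$$\sum_{i:\,x_i\in Q}(|\tilde q_i-\xi_i|-b)_+\le\big(8|A_+-A|+4|A_--A|+|\Xi|-bN_Q\big)_+ .\tag{7}$$
Each of $A_+-A$, $A_--A$, $\Xi$ and $N_Q$ is a sum of $n$ independent terms that are bounded by $2$ and are nonzero with probability at most $3P(Q)$. By (4), the first two have mean $O(\theta)\mu_Q$. The other two have means $0$ and $\mu_Q$.

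Fix $c_1$ so small that the first two means contribute at most $b\mu_Q/2$ to (7). Then the right side of (7) is at most $8\sum_X(|X|-b\mu_Q/64)_+$, where $X$ runs over the four centred sums. For each of them,
$$\mathbb E(|X|-b\mu_Q/64)_+\le C\mu_Qe^{-c\mu_Q}.$$
For $\mu_Q\le1$ this follows from $\mathbb E|X|\le C\mu_Q$. For $\mu_Q>1$ it follows by integrating Bernstein's bound $\mathbb P(|X|>t)\le2e^{-ct^2/(\mu_Q+t)}$. Combining this estimate with (5), (6) and Lemma 4 gives
$$\mathbb ES\le Cnh+C\sum_Q\mu_Qe^{-c\mu_Q}.$$

*Step 6: summing over cells.* Each summand is at most $\min\{\mu_Q,C\}$. There are four kinds of cells.

- Plates with $s_k\le h$ contribute at most $nP(|\phi|\le h)\le Cnh$.
- The number of plates with $s_k>h$ is at most $C\sum_{s_k>h}(Rs_k)^{(1-d)/2}\le C(Rh)^{(1-d)/2}\le Cnh$.
- Cells that are proper parts of a grid cube come from cubes inside $\{|\phi|\le2R\}$. Their number is at most $CR/r^d\le C\ell^{1-d}=Cnh$.
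- Whole cubes have $\mu_Q\ge cnR^d\ge c\ell^{-(\gamma-1)(d+1)}$, which grows as a power of $n$. Since $\sum_Q\mu_Q=n$, they contribute at most $C$ in total.

Hence $\mathbb ES\le Cnh$, and Theorem 2 gives the error bound. ∎

The surface $\Sigma$ and the cells serve only the analysis, and the classifier sees nothing but labels and pairwise distances. For $\gamma=2$, both the radius and the weights can be kept fixed as $n$ grows.

As in [13], vector-valued labels can be handled by one flow per coordinate. Suppose there are finitely many classes, each Bayes region satisfies (A2), and the most likely class $k^*(i)$ leads every other class by $\beta$ in conditional probability. (Here (A2) rules out points where three classes meet.) Let $y^k$ be the indicator of the observed label $k$. Minimize $\sum_k(\operatorname{TV}(u^k)-\langle y^k,u^k\rangle)$ over $u^k=2z^k-1$, where each $(z_i^k)_k$ is a probability vector. This is a linear program.

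The slack bound in Theorem 6 used only (A1), (A2) and conditionally centred noise bounded by $2$, so it applies to each class. Adding the inequalities (2) with $b=\beta/4$ and arguing as in Theorem 2 gives $\beta\sum_i(1-z_i^{k^*(i)})\le\sum_kS_k$. Choosing the largest entry at each node therefore attains the same rate.

The rate cannot be improved. This is classical [4, 5], and we include the argument because its distributions are needed again. Write $x=(\bar x,x^{(d)})$. Let $\vartheta(\bar x)$ be periodic, with gradient bounded by $1$ and $(\gamma-1)$-Hölder with constant $1$. Define $P_\vartheta$ by $\rho=1$, $y\in\{\pm1\}$, $m=u^*/2$ and
$$F(x)=\cos\big(2\pi(x^{(d)}-\vartheta(\bar x)+1/8)\big)-\cos(\pi/4).$$
The Hölder constant of $\nabla F$ is at most $8\pi^2+2\pi<100$, and $P_\vartheta\in\mathcal P(\gamma,\beta,L)$. The positive class is the band $\vartheta-1/4<x^{(d)}<\vartheta$.

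For fully labelled data, we write $\mathcal R(v)=\mathbb P(v(x)\ne y)-\mathbb P(u^*(x)\ne y)$ for the excess risk of a classifier $v$. It equals $\mathbb E[|m|1\{v\ne u^*\}]$.

**Proposition 7.** *For every learning rule, the worst-case values of $\mathbb E\operatorname{Err}$ and of $\mathbb E\mathcal R$ over the distributions $P_\vartheta$ are at least $c\,n^{-\gamma/(\gamma+d-1)}$.*

*Proof.* Let $1/\ell=\lceil n^{1/(\gamma+d-1)}\rceil$ and divide $[0,1)^{d-1}$ into cubes of side $\ell$. Form $\vartheta$ by placing or omitting a smooth bump of height $c\ell^\gamma$ in each cube, according to independent fair coins. The region under each possible bump has volume between $c/n$ and $1/(2n)$. A given node therefore lies alone in one of these regions with probability at least $c\ell^\gamma$. In that event the data depend on the corresponding coin only through this node's label, so any rule errs with probability at least $1/4$. For a fresh test point the same argument applies with $1/2$ in place of $1/4$. ∎

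Theorem 6 extends to new points and to unknown smoothness.

**Corollary 8.** *There is a polynomial-time classifier $\hat v$ for fully labelled data that uses only labels and pairwise distances, has no tuning parameter, and satisfies*
$$\mathbb E\mathcal R(\hat v)\le C\,n^{-\gamma/(\gamma+d-1)}$$
*on every class $\mathcal P(\gamma,\beta,L)$.*

*Proof.* Split the sample into halves, and erase each label in the first half independently with probability $1/2$. The resulting distribution lies in $\mathcal P(\gamma,\beta/2,L)$. For $r\in\{2^{-k}:1\le k\le\log_2n\}$, define $v_r(x)$ as follows. Append $x$ to the first half as an unlabelled node, solve (1) on the ball hypergraph of radius $r$, and read off the value at $x$. We use the coordinatewise largest solution, which exists by submodularity and is obtained from a maximum flow.

This rule treats the nodes symmetrically. If the appended node were drawn like the others, its error probability would equal $\mathbb E\operatorname{Err}$. Conditioning on its label being erased at most doubles this probability. By Theorem 6, one of the radii satisfies $\mathbb E\mathcal R(v_r)\le Cn^{-\gamma/(\gamma+d-1)}$.

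Let $\hat v$ be the $v_r$ with the fewest errors on the second half. Given the first half, the variable $1\{v_r(x)\ne y\}-1\{u^*(x)\ne y\}$ has mean $\mathcal R(v_r)$ and variance at most $\mathcal R(v_r)/\beta$. By Bernstein's inequality, with probability at least $1-2e^{-t}\log_2n$, each empirical mean is within $\mathcal R(v_r)/2+Ct/n$ of its expectation. On this event $\mathcal R(\hat v)\le3\min_r\mathcal R(v_r)+Ct/n$. Integrating over $t$ adds $C(\log\log n)/n$, which is of lower order. ∎

Our second main result shows that radial graphs cannot replace the hypergraph. In a graph, a node responds to the vote of all its neighbours. Most of them are far from the boundary, and the random imbalance between the two sides hides its position.

**Theorem 9.**

*(a) There is a function $\eta=W1_{[0,\varepsilon]}$ such that, on the corresponding radial graph, every solution of (1) satisfies*
$$\sup_{\mathcal P(\gamma,\beta,L)}\mathbb E\operatorname{Err}(\hat u)\le C\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+d-2)}.$$

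*(b) For each $n$ there is a distribution in $\mathcal P(\gamma,\beta,L)$ such that, for every nonincreasing $\eta\ge0$, every solution of (1) satisfies*
$$\mathbb E\operatorname{Err}(\hat u)\ge c\,\frac{n^{-\gamma/(2\gamma+d-2)}}{\log^3n}.$$

*Proof of (a).* Apply Lemma 5 with $\ell=\varepsilon=(\log n/n)^{1/(2\gamma+d-2)}$. For a small constant $\kappa$, put $W=\kappa R/(n\varepsilon^{d+1})$. Define $V$, $a$ and $V'$ by
$$V=2a\,\omega_{d-1}\varepsilon^{d-1}=\frac{4L}{(n-1)W},\qquad V'=\omega_d\varepsilon^d .$$
Then $a$ has the order of $\varepsilon^2/(\kappa R)$, and hence of $h/\kappa$. Both $a/\varepsilon$ and $\varepsilon/R$ tend to zero, so $V\le V'$.

Let $\chi(x,x')=g(x)g(x')$ and $\operatorname{sgn}_a(t)=\operatorname{sign}(t)1\{|t|>a\}$, and set
$$H(x,x')=\frac{\chi(x,x')\,1\{|\phi(x)-\phi(x')|\le a\}}{V}+\frac{1-\chi(x,x')}{V'} .$$
Terms with a vanishing factor $\chi$ are read as zero. When $|x_i-x_j|\le\varepsilon$, send from $i$ to $j$ the amount
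$$W\chi(x_i,x_j)\operatorname{sgn}_a\big(\phi(x_i)-\phi(x_j)\big)+\frac{(\xi_i-\xi_j)H(x_i,x_j)}{(n-1)\sqrt{\rho(x_i)\rho(x_j)}} .$$
This is antisymmetric. The second term has modulus at most $WVH$, so the total has modulus at most $W$, and we have a flow.

Condition on $x_i=x$ and $y_i$, and let $B$ be the ball of radius $\varepsilon$ around $x$. The demand $q_i$ is a sum of independent terms, with mean
$$(n-1)W\int_B\chi\,\operatorname{sgn}_a\big(\phi(x)-\phi(x')\big)\rho(x')\,dx'+\xi_i\int_BH\sqrt{\rho(x')/\rho(x)}\,dx'.\tag{8}$$
If $g(x)=0$, this equals $\xi_i+O(\varepsilon)$. Otherwise $B\subset\{|\phi|\le R\}$. On $B$ we have $\chi=g(x)^2+O(\varepsilon/R)$ and $\rho(x')=\rho(x)+O(\varepsilon)$. Also, $\phi(x)-\phi(x')$ differs from $\nabla\phi(x)\cdot(x-x')$ by at most $\varepsilon^2/(2R)$.

Replacing $\phi$ by this linearization changes $\operatorname{sgn}_a$ and the indicator in $H$ only on a set of volume $O(\varepsilon^{d+1}/R)=O(\kappa V)$. The linearized sign integrates to zero over $B$, and the linearized indicator integrates to $(1+o(1))V$. So the first term of (8) is $O(nW\varepsilon^{d+1}/R)=O(\kappa)$, and the second is $\xi_i+O(\kappa)+o(1)$.

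The conditional variance of $q_i$ is $O(W^2n\varepsilon^d)=O(\kappa^2/\log n)$, and each term is bounded by $W=o(1/\log n)$. For small $\kappa$, Bernstein's inequality gives $\mathbb P(|q_i-\xi_i|>\beta/2)\le2n^{-2}$. Since $|q_i|\le n$, we obtain $\mathbb E\sum_i(|q_i-\xi_i|-\beta/2)_+\le C$.

Now consider an edge with $u_i^*=1$ and $u_j^*=-1$. By Lemma 5(c), $\phi(x_i)\ge-C_0h$ and $\phi(x_j)\le C_0h$. Both endpoints therefore have $|\phi|\le\varepsilon+C_0h\le R/4$, and $\chi=1$. The edge carries $W$ from $i$ to $j$ unless $\phi(x_i)-\phi(x_j)\le a$. In that case both endpoints have $|\phi|\le a+C_0h\le Ca$. By Lemma 5(b) and the linearization, the expected number of such edges is at most $Cn^2aV$. Thus $\mathbb E\Delta\le CWn^2aV\le Cnh$. Lemma 4 and Theorem 2 finish the proof. ∎

*Proof of (b).* In this proof let
$$1/\ell=\big\lceil(n\log^2n)^{1/(2\gamma+d-2)}\big\rceil,\qquad h=\ell^\gamma/40,\qquad\vartheta(\bar x)=h\cos(2\pi x^{(1)}/\ell).$$
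The function $\vartheta$ is admissible because $4\pi^2<40$, and we take the distribution $P_\vartheta$. For a small constant $\kappa\le1/2$, the crests
$$K=\{x:(1-\kappa)h<x^{(d)}<\vartheta(\bar x)\}$$
belong to the positive class and have volume at least $ch$.

Put $\tau(r)=nhr^{d-1}$ and define $r_1$ by $\tau(r_1)=1$. Since $\gamma d\ge2\gamma+d-2$, we have $nh^d\le\log^{-2}n$. It follows that
$$nr_1^d=(nh^d)^{-1/(d-1)}\to\infty,\qquad\tau(\ell)\to\infty,\qquad h\sqrt{n\ell^{d-2}}\le1/\log n.\tag{9}$$
The second relation uses $\gamma>1$.

*Step 1: exposed nodes.* Condition on $x_i=x\in K$. For $j\ne i$ write $z_j=x_j-x\in[-1/2,1/2)^d$, and put $\eta_j=\eta(|z_j|)$ and $\sigma_j=-\operatorname{sign}z_j^{(d)}$. By reflection symmetry, the $\sigma_j$ are independent fair signs given the distances $|z_j|$. Define
$$B_+=\{x':x^{(d)}<x'^{(d)}<x^{(d)}+\kappa h\},\qquad B_-=\{x':\vartheta(\bar x')<0<x'^{(d)}<h/2\}.$$
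The inequality $u_j^*>\sigma_j$ can hold only if $x_j\in B_+$, while $u_j^*<\sigma_j$ holds whenever $x_j\in B_-$.

For $0<r\le\sqrt d/2$, let $N(r)$ count the other nodes within distance $r$ of $x$, and let $N_\pm(r)$ count those in $B_\pm$. Call $i$ *exposed* if $x_i\in K$, $y_i=-1$, and:

1. $N_+(r)\le\sqrt\kappa\,\tau(r)$ for all $r$;
2. $N_-(r)\ge c_2\tau(r)$ for all $r\ge4\ell$;
3. $N(r)\ge c_2nr^d$ for $r_1\le r\le4\ell$;
4. $\sum_j\eta_j\sigma_j\le-\frac12(\sum_j\eta_j^2)^{1/2}$.

In the stated ranges, the means of $N_-(r)$ and $N(r)$ are at least constant multiples of $\tau(r)$ and $nr^d$. By (9) and Chernoff bounds at dyadic radii, conditions 2 and 3 hold with probability $1-o(1)$ for some $c_2\in(0,1]$ depending only on $d$.

We have $\mathbb EN_+(r)\le\kappa\omega_{d-1}\tau(r)$, and $N_+(r)/\mathbb EN_+(r)$ is a nonnegative martingale as $r$ decreases. By Doob's inequality, condition 1 fails with probability at most $\omega_{d-1}\sqrt\kappa$.

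The fourth moment of a weighted sum of fair signs is at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, condition 4 therefore holds with probability at least $3/32$.

Fix $\kappa$ with $\sqrt\kappa\le c_2/2$ and $\omega_{d-1}\sqrt\kappa\le1/32$. The event $y_i=-1$ has probability $1/4$ and is independent of the other nodes. Hence the expected number of exposed nodes is at least $cnh$.

*Step 2: an exposed node is misclassified unless there are errors nearby.* Let $D$ be the set of misclassified nodes. Let $N_D(r)$ count the nodes of $D\setminus\{i\}$ within distance $r$ of $x_i$. Call a node in $K$ *shielded* if $N_D(r)>c_2\tau(r)/2$ for some $r$.

Suppose $i$ is exposed and not shielded. For every $r$,
$$\frac12\sum_{j:\,|z_j|\le r}(\hat u_j-\sigma_j)\le N_+(r)+N_D(r)-N_-(r)\le c_2\tau(r)-N_-(r).$$
The left side is an integer, so it is nonpositive for $r<r_1$. By condition 2 it is also nonpositive for $r\ge4\ell$. In between, condition 3 and (9) bound it by $\tau(r)\le C\sqrt{N(r)}/\log n$.

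Number the other nodes by increasing distance from $x_i$. We have shown that $\sum_{j\le l}(\hat u_j-\sigma_j)\le C\sqrt l/\log n$ for every $l$. The weights $\eta_j$ are nonnegative and nonincreasing, so summation by parts and the Cauchy–Schwarz inequality give
$$\sum_j\eta_j(\hat u_j-\sigma_j)\le\frac C{\log n}\sum_j\eta_j\big(\sqrt j-\sqrt{j-1}\big)\le\frac{C}{\sqrt{\log n}}\Big(\sum_j\eta_j^2\Big)^{1/2}.$$
For large $n$, condition 4 now implies $\sum_j\eta_j\hat u_j\le0$. If $\hat u_i$ were $+1$, changing it to $-1$ would lower the loss in (1) by $2$ and change the total variation by $2\sum_j\eta_j\hat u_j\le0$. This contradicts optimality, so $i\in D$.

*Step 3: few nodes are shielded.* Consider the $O(\log n)$ radii $r=2^kr_1\le\sqrt d$, $k\ge0$. Every shielded node has $N_D(r)\ge c\tau(r)$ at one of them. To see this, round its radius up, and note that below $r_1$ a positive count is at least $1=\tau(r_1)$.

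The set $K$ lies in a slab of thickness $h$. By Chernoff's bound, with probability at least $1-n^{-2}$, every node has at most $C\tau(r)\log n$ nodes of $K$ within distance $r$, for all these radii. On this event, count the pairs that consist of a node in $K$ and a misclassified node within distance $r$. This shows that each radius accounts for at most $C|D|\log n$ shielded nodes.

By Step 2, the number of exposed nodes is then at most $|D|+C|D|\log^2n$. Taking expectations and using Step 1,
$$cnh\le C\log^2n\;\mathbb E|D|+1/n .$$
Since $h\ge c\,n^{-\gamma/(2\gamma+d-2)}/\log n$, the claim follows. ∎

Because $2\gamma+d-2>\gamma+d-1$, the gap between Theorems 6 and 9 is a power of $n$ in every dimension. For twice differentiable boundaries in the plane, the best radial graph has error $n^{-1/2}$ up to logarithms, while the ball hypergraph has error $O(n^{-2/3})$.
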